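# On the cycle length of cyclical MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclical MCMC runs a Markov chain whose inverse temperature $\beta$ varies periodically. Suppose that the energy has oscillation at most $D$, and that each kernel preserves its tempered target and contracts variances by $e^{-\kappa}$, with $\kappa$ bounded above. The analysis of Wang, Liu, Smith and Atchadé (2024) then calls for cycles of length of order $D/\kappa$. We find the worst-case requirement as $D\to\infty$, with its exact constant, for every fixed smooth schedule with one heating phase and one cooling phase. For a warm-started run of $K=e^{o(D)}$ cycles the threshold is
$$\frac{\|\dot\beta\|_\infty\,D}{\kappa\,\log\big(D/\log(eK)\big)}.$$
For an unlimited run it is $(1-\min\beta)D/\kappa$. Below these thresholds we construct reversible kernels that trap the output in a set of exponentially small target probability. For fixed $\kappa$ and the cosine schedule, a two-coordinate Gibbs sampler attains the one-cycle threshold up to a factor $1+(\log16)/\kappa$. Over the same class of models, the best non-adaptive annealing schedule needs $(1+o(1))D/(\kappa\log D)$ steps.

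## 1. INTRODUCTION

Tempering helps a Markov chain move between the modes of a target distribution. Cyclical MCMC, introduced by Zhang et al. (2020), is one of its cheapest forms. The temperature follows a periodic schedule, no correction is made for the changes of temperature, and a sample is collected at the end of each cycle. The cycle length $L$ is therefore the cost of one sample.

Wang et al. (2024) studied the algorithm when all the kernels mix fast. Their analysis gives accurate samples once $L$ is large compared with $D/\kappa$, where $D$ is the oscillation of the energy and $\kappa$ measures the spectral gap. Recent general analyses of annealing (He et al., 2026; Costa et al., 2026) lead to the same order when only $D$ and $\kappa$ are known. This paper determines how far that requirement can be lowered, for bounded energies, smooth schedules and exactly invariant kernels.

The answer depends on the number of cycles $K$. If $K$ is polynomial in $D$, the requirement can be lowered by a factor of order $\log D$, and by no more. The gain shrinks as $K$ grows, and for an unlimited run the order $D/\kappa$ is necessary. For $\log K=o(D)$, and for unlimited runs, our upper and lower bounds have the same leading constant.

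For example, take the cosine schedule and $L\approx2\pi D/(\kappa\log D)$. Every sampler in the class, started from its target, is then accurate in each of the first $\exp(D^{0.49})$ cycles. Yet some sampler in the class is at total variation distance $1-o(1)$ from its target after $\exp(D^{0.51})$ cycles.

To our knowledge, no guarantee with $o(D/\kappa)$ steps was known under these assumptions for a schedule chosen independently of the target. At this speed the target can change completely within one relaxation time, so the chain need not track it. Our proof lets the chain fall out of equilibrium and bounds how long it can stay there.

Section 2 reviews the existing bounds. Section 3 sets up the algorithm and gives a toy example. The results are stated in Section 4 and discussed in Section 5. The proofs are in Sections 6 and 7 and in the appendices.

## 2. MOTIVATION: THE COST OF ONE SAMPLE

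In Bayesian inference with bounded log-likelihood terms, $D$ is at most a constant times the number of observations. Large $D$ is thus the regime of large data sets.

The usual argument goes back to Holley and Stroock (1988). A step that changes $\beta$ by order $1/L$ can inflate a squared $L^2$ error by $e^{O(D/L)}$, and the kernel then contracts it by $e^{-\kappa}$. Contraction wins when $L$ is a large multiple of $D/\kappa$. This is the mechanism in Wang et al. (2024) and in the damping condition of Costa et al. (2026, Corollary 7).

He et al. (2026) instead bound the error of continuous-time annealing by an action divided by the running time. For linear cooling, a Poincaré inequality bounds the action by a multiple of $\kappa^{-1}\int_0^1\mathsf{Var}_\beta(\mathcal E)\,d\beta\le D/\kappa$, where $\mathcal E$ is the energy. The order is again $D/\kappa$.

Schedules adapted to the partition function can be much shorter (Štefankovič et al., 2009), but cyclical MCMC fixes its schedule in advance. The lower bounds for non-adaptive schedules in that paper and in Guo et al. (2026) concern the overlap of successive distributions and the estimation of partition functions. They do not bound the error of a final sample.

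## 3. CYCLICAL MCMC SAMPLING

Let $\mu$ be a finite measure on a space $\Theta$, such as a prior or Lebesgue measure on a bounded set. Given an energy $\mathcal E:\Theta\to\mathbb R$ and inverse temperatures $\beta_j\in[0,1]$, put
$$\Pi(d\theta)\propto e^{-\mathcal E(\theta)}\mu(d\theta),\qquad \Pi_j(d\theta)=Z_j^{-1}e^{-\beta_j\mathcal E(\theta)}\mu(d\theta).$$
The chain starts from $\theta^{(0)}\sim\nu^{(0)}$ and moves by $\theta^{(j)}\sim M_j(\theta^{(j-1)},\cdot)$. We write $\nu^{(j)}$ for the law of $\theta^{(j)}$, $f_j=d\nu^{(j)}/d\Pi_j$ when this density exists, and $\mathsf{Var}_j$ for the variance under $\Pi_j$. Total variation is normalized as $\|\nu-\nu'\|_{\rm tv}=\sup_A|\nu(A)-\nu'(A)|$.

A *model* is a choice of $\Theta$, $\mu$, $\mathcal E$ and the kernels.

**H1.** *We have $\sup\mathcal E-\inf\mathcal E\le D$. For each $j\ge1$, $\Pi_jM_j=\Pi_j$ and*
$$\mathsf{Var}_j(M_jh)\le e^{-\kappa}\,\mathsf{Var}_j(h)\qquad\text{for all }h\in L^2(\Pi_j).$$

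For a reversible kernel, this says that the absolute spectral gap is at least $1-e^{-\kappa/2}$.

Cyclical MCMC takes $\beta_j=\beta(j/L)$ and $M_{j+L}=M_j$, and returns $\theta^{(L)},\theta^{(2L)},\dots,\theta^{(KL)}$. We make the following assumption on the schedule.

**H2.** *The function $\beta:\mathbb R\to[0,1]$ is nonconstant and $1$-periodic, has a Lipschitz derivative, and satisfies $\beta(0)=1$. For some $t_0\in(0,1)$, it is nonincreasing on $[0,t_0]$ and nondecreasing on $[t_0,1]$.*

Set
$$B=\|\dot\beta\|_\infty,\qquad \Delta=1-\beta(t_0).$$
The cosine schedule $\beta(t)=(1+\cos2\pi t)/2$ has $B=\pi$ and $\Delta=1$.

### 3.1. A toy example

A fast mixing kernel can send one set into another with certainty, provided the second set is somewhat heavier.

**Lemma 1.** *Let $\pi$ be a probability measure and $\kappa>0$. Let $A,A'$ be disjoint sets with masses $a,a'$, where $0<a\le e^{-\kappa}a'$ and $a+a'<1$. There is a $\pi$-reversible kernel $M$ that contracts variances by $e^{-\kappa}$ and satisfies $M(x,\cdot)=\pi(\cdot\mid A')$ for $x\in A$. If also $a\le a'/2$, then $M(x,A')\ge a'/4$ for every $x$.*

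*Proof.* Write $\pi_A,\pi_{A'}$ for the conditional laws, $C=(A\cup A')^c$, and $\xi=(\pi-a\pi_A-a\pi_{A'})/(1-2a)$. Define
$$M(x,\cdot)=\begin{cases}\pi_{A'},&x\in A,\\ \frac a{a'}\pi_A+\big(1-\frac a{a'}\big)\xi,&x\in A',\\ \xi,&x\in C.\end{cases}$$
The measure $\pi(dx)M(x,dy)$ equals $a(\pi_A\otimes\pi_{A'}+\pi_{A'}\otimes\pi_A)+(1-2a)\,\xi\otimes\xi$. It is symmetric, so $M$ is reversible.

The range of $M$ lies in the space of functions constant on each of $A,A',C$. Let $1,\lambda,\lambda'$ be the eigenvalues of $M$ on this space. Since
$$\pi(h\,Mh)\ge2a\,\pi_A(h)\,\pi_{A'}(h)\ge-\sqrt{a/a'}\;\pi(h^2),$$
both $\lambda$ and $\lambda'$ are at least $-\sqrt{a/a'}$. The trace is $(1-a/a')\xi(A')+\xi(C)\le1$, so $\lambda+\lambda'\le0$. Hence $|\lambda|,|\lambda'|\le\sqrt{a/a'}\le e^{-\kappa/2}$.

The last claim follows from $M(x,A')\ge(1-a/a')(a'-a)$. ∎

Now let $D\ge2$, and let $\Theta$ consist of three intervals $G,A,A'$ with lengths $1,e^{-D/2},1$ and energies $0,0,D$. Use the cosine schedule with $L=2$, so that $\beta_j$ alternates between $0$ and $1$.

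At $\beta=0$ the set $A'$ is $e^{D/2}$ times heavier than $A$. At $\beta=1$ the opposite holds. Lemma 1 gives kernels satisfying H1 with $\kappa=D/2$ that send $A$ to $A'$ at odd times and $A'$ to $A$ at even times. In each cycle the chain joins this loop with probability at least $1/12$, and it never leaves. The output is eventually confined to $A$, although $\Pi(A)\le e^{-D/2}$.

**Remark 1.** The theorem in Section 4.1 of Wang et al. (2024) displays a bound of the form $\mathsf{Var}_0(f_0)\Lambda_L^k$ on the squared error. This vanishes when $\nu^{(0)}=\Pi$, so the example shows that it cannot hold as displayed. The recursion at the end of their proof has an additive term, which must be kept. Our comparisons are with that recursion.

## 4. THEORETICAL RESULTS

All limits are taken as $D\to\infty$. The schedule $\beta$ and two numbers $\epsilon\in(0,1)$ and $\kappa_0<\infty$ are fixed. The rate $\kappa\in(0,\kappa_0]$, the integers $K$ and $L$, and the model may depend on $D$. In particular, $\kappa$ may tend to zero at any speed. Constants and $o(1)$ terms are uniform over models.

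### 4.1. The subexponential regime

Define
$$\Gamma=\log\frac{D}{\log(eK)},\qquad L_\star=\frac{BD}{\kappa\,\Gamma}.$$

**Theorem 1.** *Assume H2, and let $K\ge1$ satisfy $\log K=o(D)$.*

*(a) Suppose that $L\ge(1+\epsilon)L_\star$. For every model satisfying H1 and every initial law with $\mathsf{Var}_0(f_0)\le KD$,*
$$\max_{1\le k\le K}\|\nu^{(kL)}-\Pi\|_{\rm tv}=o(1).$$

*(b) Suppose that $L\to\infty$ and $L\le(1-\epsilon)L_\star$. There is a model satisfying H1, with reversible kernels and with Lebesgue measure on a bounded subset of $\mathbb R$, such that for every initial law*
$$\|\nu^{(KL)}-\Pi\|_{\rm tv}\ge1-e^{-c\sqrt K}-o(1).$$
*Here $c>0$ depends only on $\beta$, $\epsilon$ and $\kappa_0$.*

*Proof.* See Section 6. ∎

Below the threshold, the error is thus bounded away from zero even for $K=1$, and it tends to one whenever $K\to\infty$.

**Remark 2.** The logarithm has a simple interpretation. To keep a fast mixing chain out of equilibrium, one must move it at each step to a set that is $e^\kappa$ times heavier. Suppose that the excursion began at time $s$ and that $\beta$ is increasing. The sets visited cannot keep growing in $\Pi_s$-mass, so the gain has to come from lowering the energy. At time $s+n$ this costs about $\kappa/(\beta_{s+n}-\beta_s)\ge\kappa L/(Bn)$ units of energy, and only $D$ units are available. The logarithm is the resulting harmonic sum. Over $K$ cycles the chain visits sets of mass $1/K$, and an excursion starting there gets its first $(\log K)/\kappa$ steps for free.

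### 4.2. The long-run regime

For an unlimited run, the slope of the schedule no longer matters. The threshold depends on its range.

**Theorem 2.** *Assume H2.*

*(a) Suppose that $L\ge(1+\epsilon)\Delta D/\kappa$. For every model satisfying H1 and every initial law with $f_0\in L^2(\Pi)$, uniformly in $k\ge1$,*
$$\|\nu^{(kL)}-\Pi\|_{\rm tv}\le\sqrt{\mathsf{Var}_0(f_0)}\;e^{-k\epsilon\Delta D/2}+o(1).$$

*(b) Suppose that $L\to\infty$ and $L\le(1-\epsilon)\Delta D/\kappa$. For large $D$ there are a model of the type in Theorem 1(b) and a set $A$ with $\Pi(A)\le e^{-\epsilon\Delta D/2}$ such that, for every initial law, $\nu^{(kL)}\to\Pi(\cdot\mid A)$ in total variation as $k\to\infty$.*

*Proof.* See Section 7. ∎

**Remark 3.** The example works like a Carnot engine. The chain takes in energy $D$ at the hottest point of the cycle and releases it at the coldest. This pays for a total expansion of $e^{\Delta D}$, while H1 demands $e^{\kappa L}$. The fact that a periodic temperature can sustain directed motion is familiar from temperature ratchets (Reimann, 2002).

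### 4.3. Gibbs samplers

The kernels in the preceding lower bounds are designed separately for each time step. The logarithmic barrier also occurs for a standard sampler whose kernels are determined by the target.

For a distribution on a finite subset of $\mathbb Z^2$, consider the reversible Gibbs kernel that resamples the column given the row, then the row given the column, and then the column given the row.

**Theorem 3.** *Assume H2 and $\max\dot\beta=B$, as for the cosine schedule. Fix $\kappa>0$, and suppose that*
$$L\to\infty,\qquad L\le(1-\epsilon)\frac{BD}{(\kappa+\log16)\log D}.$$
*There are a finite set $\Theta\subset\mathbb Z^2$, a measure $\mu$ and an energy $\mathcal E:\Theta\to[0,D]$ with the following properties. At every inverse temperature in $[0,1]$ the Gibbs kernel contracts variances by $e^{-\kappa}$. Cyclical MCMC with these kernels satisfies*
$$\inf_{\nu^{(0)}}\ \inf_{k\ge1}\ \|\nu^{(kL)}-\Pi\|_{\rm tv}=1-o(1).$$

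*Proof.* See Appendix A. ∎

For $K$ polynomial in $D$, this matches Theorem 1(a) up to the factor $1+(\log16)/\kappa$.

### 4.4. Arbitrary annealing schedules

The same method identifies the optimal length of a single non-adaptive annealing run. An *annealing schedule* is any sequence $\beta_0,\dots,\beta_T$ in $[0,1]$ with $\beta_0=0$ and $\beta_T=1$. It may depend on $D$ and $\kappa$, and it need not be monotone. The chain starts from $\mu/\mu(\Theta)$. Put $T_\star=D/(\kappa\log D)$.

**Theorem 4.** *(a) Let $T=\lceil(1+\epsilon)T_\star\rceil$ and $\beta_j=\min\{1,\,j/((1+\epsilon/2)T_\star)\}$. Then $\|\nu^{(T)}-\Pi\|_{\rm tv}=o(1)$ for every model satisfying H1.*

*(b) For every annealing schedule with $T\le(1-\epsilon)T_\star$, there is a model satisfying H1, with reversible kernels, for which $\|\nu^{(T)}-\Pi\|_{\rm tv}\ge c-o(1)$. Here $c>0$ depends only on $\epsilon$ and $\kappa_0$.*

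*Proof.* See Appendix B. ∎

## 5. CONCLUDING REMARKS

Given only a spectral gap and a bound on the energy, the cycle length of Wang et al. (2024) can be improved by exactly a logarithmic factor for runs of polynomially many cycles. It cannot be improved in order for unlimited runs. Between these scales a sampler can be accurate for a very long time and still converge to a distribution almost disjoint from the target. Accuracy over a pilot run therefore does not certify a cycle length for a much longer run.

These are worst-case results, and the examples depend on the schedule and on $L$. We do not claim that random walk Metropolis or Langevin kernels attain the thresholds. We have also not determined the constant when $\log K$ is proportional to $D$, or whether Gibbs samplers attain the long-run threshold.

## 6. Proof of Theorem 1

### 6.1. Preliminaries

In Sections 6.1–6.3 we assume H1 and allow any sequence $(\beta_j)$. After adding a constant we may take $0\le\mathcal E\le D$. Put $d_j=D|\beta_j-\beta_{j-1}|$. Then
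$$e^{-d_j}\Pi_j\le\Pi_{j-1}\le e^{d_j}\Pi_j.\tag{1}$$
For a signed measure $\sigma\ll\mu$, define two proportional norms by
$$\|\sigma\|_j^2=\int\Big(\frac{d\sigma}{d\Pi_j}\Big)^2d\Pi_j,\qquad[\sigma]_j^2=Z_j^{-1}\|\sigma\|_j^2=\int\Big(\frac{d\sigma}{d\mu}\Big)^2e^{\beta_j\mathcal E}\,d\mu.$$
On $\Pi_j$-densities, the map $\sigma\mapsto\sigma M_j$ acts as the adjoint of $M_j$ in $L^2(\Pi_j)$. Hence H1 gives
$$\|\sigma M_j\|_j\le e^{-\kappa/2}\|\sigma\|_j\qquad\text{if }\sigma(\Theta)=0.\tag{2}$$

The next lemma is the standard tracking estimate described in Section 2.

**Lemma 2.** *Suppose that $d_j\le d\le\kappa/4$ for $t<j\le t'$. If $\sigma$ is a positive measure of mass $m\le1$, then*
$$\|\sigma M_{t+1}\cdots M_{t'}-m\Pi_{t'}\|_{t'}\le e^{-\kappa(t'-t)/4}\|\sigma\|_t+4d/\kappa.$$

*Proof.* Let $x_j=\|\sigma M_{t+1}\cdots M_j-m\Pi_j\|_j$, so that $x_t\le\|\sigma\|_t$. By (1) and (2),
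$$x_j\le e^{-\kappa/2}\big(e^{d/2}x_{j-1}+e^d-1\big)\le e^{-\kappa/4}(x_{j-1}+d).$$
Iterate, and use $\sum_{i\ge1}e^{-i\kappa/4}\le4/\kappa$. ∎

### 6.2. Escape from small sets

Fix $\zeta\in(0,1/2]$, and put
$$\eta=\zeta e^{-\kappa},\qquad\bar\kappa=(1-\zeta)\kappa.$$

The following lemma is the main step. Its proof combines the usual spectral bound for a walk confined to small sets (see Hoory et al., 2006) with the square root of the path weight of Jarzynski (1997) and Neal (2001). An average over the terminal time then produces the harmonic sum.

**Lemma 3.** *Let $q\ge1$ and $N\ge2q$ be integers, and write $b_n=\beta_n-\beta_0$. Assume one of the following:*

*(i) the sequence $\beta_0,\dots,\beta_N$ is monotone and $\bar\kappa\sum_{n=q+1}^N|b_n|^{-1}\ge D$, with $1/0=\infty$;*

*(ii) $d_j\le\kappa/4$ for $1\le j\le N$.*

*Let $S_1,\dots,S_N$ be sets with $\Pi_j(S_j)\le\eta$. For the chain started from a sub-probability measure $\sigma$,*
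$$\mathbb P_\sigma\big(\theta^{(j)}\in S_j\text{ for all }1\le j\le N\big)\le\|\sigma\|_0\,e^{-\bar\kappa q/2}.$$

*Proof.* **Step 1: the confined kernel.** If $h$ vanishes outside $S_j$, then $\Pi_j(h)^2\le\eta\,\Pi_j(h^2)$. By H1,
$$\Pi_j\big((M_jh)^2\big)\le e^{-\kappa}\Pi_j(h^2)+(1-e^{-\kappa})\Pi_j(h)^2\le e^{-\kappa}(1+\zeta\kappa)\Pi_j(h^2)\le e^{-\bar\kappa}\Pi_j(h^2).$$
Taking adjoints gives, for every signed measure $\gamma\ll\mu$,
$$[\mathbf 1_{S_j}\cdot(\gamma M_j)]_j\le e^{-\bar\kappa/2}[\gamma]_j.\tag{3}$$

**Step 2: an exponential moment.** Let $u_n=\mathcal E(\theta^{(n)})$, and let $F_n$ be the event that $\theta^{(j)}\in S_j$ for $1\le j\le n$. Put
$$V_n=\sum_{i=1}^n(\beta_i-\beta_{i-1})u_{i-1},\qquad\Phi_n=V_n-b_nu_n=\sum_{i=1}^nb_i(u_{i-1}-u_i).$$
Define measures $\gamma_n$ by $\gamma_n(h)=\mathbb E_\sigma[e^{-V_n/2}h(\theta^{(n)})\mathbf 1_{F_n}]$. Then $\gamma_0=\sigma$ and
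$$\gamma_n=\mathbf 1_{S_n}\cdot\Big(\big(e^{-(\beta_n-\beta_{n-1})\mathcal E/2}\gamma_{n-1}\big)M_n\Big).$$
The weight cancels the change of norm exactly:
$$\big[e^{-(\beta_n-\beta_{n-1})\mathcal E/2}\gamma_{n-1}\big]_n=[\gamma_{n-1}]_{n-1}.$$
So (3) gives $[\gamma_n]_n\le e^{-\bar\kappa n/2}[\sigma]_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\sigma\big[e^{-\Phi_n/2}\mathbf 1_{F_n}\big]=\int\frac{d\gamma_n}{d\mu}\,e^{\beta_n\mathcal E/2}\,e^{-\beta_0\mathcal E/2}\,d\mu\le[\gamma_n]_n\,Z_0^{1/2}\le e^{-\bar\kappa n/2}\|\sigma\|_0.\tag{4}$$

**Step 3: averaging over $n$.** We find a deterministic probability vector $(p_n)_{q\le n\le N}$ such that, on every path,
$$\sum_np_n(\bar\kappa n-\Phi_n)\ge\bar\kappa q.\tag{5}$$

In case (ii), $\Phi_N=\sum_i(\beta_i-\beta_{i-1})(u_{i-1}-u_N)\le\kappa N/4\le\bar\kappa N/2$, so we take $p_N=1$. In case (i) with $b_q=0$, we have $\Phi_q=0$ and take $p_q=1$.

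In case (i) with $b_q\ne0$, define $p$ by its tails, $\sum_{i\ge n}p_i=b_q/b_n$ for $q\le n\le N$. Monotonicity makes this a probability vector. Summation by parts gives
$$\sum_np_n\Phi_n=\Phi_q+\sum_{n=q+1}^N\frac{b_q}{b_n}\,b_n(u_{n-1}-u_n)=\sum_{i=1}^q(\beta_i-\beta_{i-1})(u_{i-1}-u_N)\le|b_q|D,$$
and
$$\bar\kappa\sum_np_nn=\bar\kappa q+\bar\kappa|b_q|\sum_{n=q+1}^N\frac1{|b_n|}\ge\bar\kappa q+|b_q|D.$$
Subtracting proves (5).

By (5), Jensen's inequality and $F_N\subset F_n$,
$$e^{\bar\kappa q/2}\mathbf 1_{F_N}\le\sum_np_n\,e^{(\bar\kappa n-\Phi_n)/2}\mathbf 1_{F_n}.$$
Take expectations and apply (4). ∎

### 6.3. A non-asymptotic bound

Let $\ell=\lceil1/\kappa\rceil$, so that $1\le\kappa\ell\le1+\kappa_0$.

**Proposition 1.** *Let $q,N,T$ be integers with $q\ge\ell$ and $2q\le N\le T/5$. Put $\bar d=\max_{j\le T}d_j$. Suppose that:*

1. *$\bar\kappa\log\frac{N+1}{q+1}\ge\bar d$;*
2. *on each stretch of $N$ consecutive steps, either $(\beta_j)$ is monotone or all the $d_j$ are at most $\kappa/4$;*
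3. *$d_j\le d\le\kappa/4$ for $T-5N<j\le T$.*

*Then*
$$\|\nu^{(T)}-\Pi_T\|_{\rm tv}\le\kappa T\max\big\{\|\nu^{(0)}\|_0,\ \eta^{-1}e^{\ell\bar d}\big\}\,e^{-\bar\kappa q/2}+\eta^{-1}e^{-\kappa N/4}+\frac{4d}\kappa.\tag{6}$$

*Proof.* Put $S_j=\{f_j>1/\eta\}$, so that $\Pi_j(S_j)\le\eta$. Call a time $j\ge1$ *good* if $\theta^{(j)}\notin S_j$. For $r\le t$, let
$$\sigma_{r,t}=\mathbb P\big(\theta^{(t)}\in\cdot\,,\ \text{some time in }(r,t]\text{ is good}\big).$$
We claim that
$$\sigma_{r,t}\le\eta^{-1}\exp\Big(\sum_{r<j\le t}d_j\Big)\,\Pi_t.\tag{7}$$
Indeed, $\sigma_{r,r}=0$. For $t>r$ we have $\sigma_{r,t}\le\nu^{(t)}\le\eta^{-1}\Pi_t$ outside $S_t$, and $\sigma_{r,t}=\sigma_{r,t-1}M_t$ on $S_t$. So (7) follows by induction from (1) and invariance.

For each multiple $s$ of $\ell$ with $0\le s\le T-N$, let $E_s$ be the event that some time in $(s-\ell,s]$ is good and no time in $(s,s+N]$ is good. For $s=0$, omit the first requirement. There are at most $T/\ell\le\kappa T$ such events.

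Since $|\beta_{s+n}-\beta_s|\le n\bar d/D$, conditions 1 and 2 allow us to apply Lemma 3 from time $s$. The starting measure is $\sigma_{s-\ell,s}$, or $\nu^{(0)}$ if $s=0$. By (7), $\sum_s\mathbb P(E_s)$ is at most the first term of (6).

Put $t=T-3N$, and suppose that no time in $(t-2N,t]$ is good. Let $g$ be the last good time before this interval, with $g=0$ if there is none. Let $s$ be the least multiple of $\ell$ with $s\ge g$. Then $s+N\le t$, so $E_s$ occurs. Hence the mass $m$ of $\sigma=\sigma_{t-2N,t}$ satisfies $1-m\le\sum_s\mathbb P(E_s)$.

By (7) and condition 3, $\|\sigma\|_t\le\eta^{-1}e^{\kappa N/2}$. Lemma 2 gives
$$\|\sigma M_{t+1}\cdots M_T-m\Pi_T\|_T\le\eta^{-1}e^{-\kappa N/4}+4d/\kappa.$$
The remainder $\nu^{(T)}-\sigma M_{t+1}\cdots M_T$ is a positive measure of mass $1-m$. This proves (6). ∎

### 6.4. Proof of part (a)

We have $\Gamma\to\infty$, $\Gamma\le\log D$ and $\|\nu^{(0)}\|_0^2\le1+KD$.

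If $\kappa L>D^2$, apply Lemma 2 from time $0$ with $d=BD/L$. The error is at most $e^{-D^2/4}\sqrt{1+KD}+4B/D=o(1)$.

Now suppose that $\kappa L\le D^2$. We apply Proposition 1 with $T=kL$ and
$$\zeta=\frac\epsilon4,\qquad q=\Big\lceil\frac{4(4+\kappa_0)\log(KD)}\kappa\Big\rceil,\qquad N=\big\lceil(q+1)e^{(1-\zeta)\Gamma}\big\rceil.$$
Condition 1 holds because
$$\bar d\le\frac{BD}L\le\frac{\kappa\Gamma}{1+\epsilon}\le(1-\zeta)\bar\kappa\,\Gamma.$$

From $D=e^\Gamma\log(eK)$ we get $\log(KD)\le(2+\Gamma)\log(eK)$, and therefore $\kappa N=O(\Gamma De^{-\zeta\Gamma})$. Since $\kappa L\ge BD/\Gamma$,
$$N/L=O(\Gamma^2e^{-\zeta\Gamma})=o(1).\tag{8}$$
The derivative $\dot\beta$ is Lipschitz. So at any step $j$ such that $j/L$ is within $5N/L$ of a zero of $\dot\beta$,
$$d_j=O(DN/L^2)=O(\kappa\,\Gamma^3e^{-\zeta\Gamma})=o(\kappa).$$
A non-monotone stretch contains a zero of $\dot\beta$, which gives condition 2. Also $\dot\beta(k)=0$, because $\beta$ is maximal at the integers. This gives condition 3 with $d=o(\kappa)$.

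Finally, $\kappa T\le KD^2$, $\eta^{-1}=O(1)$, $e^{\ell\bar d}\le D^{1+\kappa_0}$ and $e^{-\bar\kappa q/2}\le(KD)^{-4-\kappa_0}$. The first term of (6) is thus $O(1/(KD))$. The other two terms are $o(1)$, uniformly in $k\le K$. ∎

### 6.5. A periodic trap

In this subsection $(\beta_j)$ is any $L$-periodic sequence with $\beta_0=1$. Fix $1\le s<L$, and write $b_n=\beta_{s+n}-\beta_s$.

**Lemma 4.** *Let $m\ge1$, $0=n_0<n_1<\dots<n_m\le L-s$ and $n_{m+1}=L$. Suppose that $b_{n_1},\dots,b_{n_m}$ have the same sign. Let $\delta_1,\dots,\delta_m\ge0$ have sum at most $D$, and put*
$$y_n=\kappa n-\sum_{1\le i\le m:\ n_i\le n}\delta_i|b_{n_i}|,\qquad W=1+2\sum_{i=0}^m\exp(y_{n_{i+1}-1}).$$
*If $y_L\le-1$, there are a model of the type in Theorem 1(b) and a set $A$ with $\Pi(A)\le e^{y_L}$ such that, for every initial law and every $k\ge1$,*
$$\|\nu^{(kL)}-\Pi(\cdot\mid A)\|_{\rm tv}\le e^{-k/(4W)}.$$

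We call $\delta_i$ the *drop* at $n_i$.

*Proof.* Let $\varsigma\in\{-1,1\}$ be the common sign, and put $u_n=-\varsigma\sum_{1\le i\le m:\,n_i\le n}\delta_i$. Then
$$y_n-y_{n-1}=\kappa-b_n(u_{n-1}-u_n).\tag{9}$$

Let $\Theta$ be a union of disjoint intervals $G$ and $I_{i,0},I_{i,1}$, for $0\le i\le m$. Give $I_{i,0}$ and $I_{i,1}$ the energy $u_{n_i}$, and give $G$ the energy $u_{n_m}$. The oscillation is at most $D$. Write $\omega(S)=\int_Se^{-\beta_s\mathcal E}d\theta$, and choose the lengths so that
$$\omega(G)=1,\qquad\omega(I_{i,0})=\omega(I_{i,1})=\exp(y_{n_{i+1}-1}).$$
Thus $Z_s=W$.

The sequence $y_n$ increases on each range $n_i\le n<n_{i+1}$. For $n$ in this range we can therefore choose an interval $A_n\subset I_{i,\,n\bmod2}$ with $\omega(A_n)=e^{y_n}$. Consecutive sets in the cyclic list $A_0,\dots,A_{L-1}$ are disjoint. By (9), for $1\le n<L$,
$$\frac{\Pi_{s+n}(A_{n-1})}{\Pi_{s+n}(A_n)}=\frac{e^{y_{n-1}-b_nu_{n-1}}}{e^{y_n-b_nu_n}}=e^{-\kappa}.$$
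At the step that closes the loop,
$$\frac{\Pi_s(A_{L-1})}{\Pi_s(A_0)}=e^{y_L-\kappa}\le e^{-1-\kappa}.$$

Use Lemma 1 to define $M_{s+n}$ sending $A_{n-1}$ to $A_n$, and $M_s$ sending $A_{L-1}$ to $A_0$. Extend the kernels periodically. They are reversible and satisfy H1.

At step $s$ of each cycle, the chain lands in $A_0$ with probability at least $\Pi_s(A_0)/4=1/(4W)$, whatever its previous state. From then on it follows the cyclic list forever. Its law at the end of that cycle, and of every later one, is $\Pi(\cdot\mid A)$ with $A=A_{L-s}$.

Finally, $A$ and $G$ have the same energy, so $\Pi(A)\le\omega(A)/\omega(G)=e^{y_{L-s}}\le e^{y_L}$. ∎

**Proposition 2.** *Fix $B',c_0>0$ and $\epsilon'\in(0,1)$. Suppose that $\log K=o(D)$ and $\kappa L\le(1-\epsilon')B'D/\Gamma$. Suppose also that, for some $1\le n_*\le L-s$, the numbers $b_1,\dots,b_{n_*}$ have the same sign and*
$$|b_n|\ge B'n/L\quad(1\le n\le n_*),\qquad|b_{n_*}|\ge c_0.$$
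*Then the conclusion of Theorem 1(b) holds, with $c$ depending only on $\epsilon'$ and $\kappa_0$.*

*Proof.* Put $i_0=1+\lfloor(\log K)/(2+2\kappa_0)\rfloor$. For each $i\ge i_0$ with $i\ell<n_*$, place a *regular* drop of size $(1+\epsilon'/2)\kappa L/(B'i)$ at $i\ell$. Place a final drop of size $\epsilon'D/4$ at $n_*$.

The indices used satisfy $i_0\le i\le\kappa L=O(D)$, and $i_0$ is at least a constant times $\log(eK)$. Their harmonic sum is therefore at most $\Gamma+O(1)$. For large $D$ the drops total at most
$$(1+\epsilon'/2)(1-\epsilon')(1+o(1))D+\epsilon'D/4\le D.$$

Each regular drop lowers $y$ by at least $(1+\epsilon'/2)\kappa\ell$. Suppose that $n<n_*$ and that exactly $r$ drops have occurred by time $n$. Then $n<(i_0+r)\ell$, so
$$y_n\le\kappa\ell i_0-\epsilon'r/2\le1+\kappa_0+\tfrac12\log K-\epsilon'r/2.$$
For $n_*\le n\le L$ we have $y_n\le y_L\le\kappa L-\epsilon'c_0D/4$. This is at most $-\epsilon'c_0D/8$ for large $D$, since $\kappa L=o(D)$.

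Summing a geometric series gives $W\le C\sqrt K$, with $C$ depending only on $\epsilon'$ and $\kappa_0$. By Lemma 4,
$$\|\nu^{(KL)}-\Pi\|_{\rm tv}\ge\nu^{(KL)}(A)-\Pi(A)\ge1-e^{-\sqrt K/(4C)}-e^{-\epsilon'c_0D/8}.\qquad∎$$

### 6.6. Proof of part (b)

Let $\epsilon'=\epsilon/2$ and $B'=(1-\epsilon')B$, so that $\kappa L\le(1-\epsilon')B'D/\Gamma$. Choose $0<t_1<t_2<1$ with $|\dot\beta|\ge B'$ on $[t_1,t_2]$. For large $L$, Proposition 2 applies with
$$s=\lceil t_1L\rceil,\qquad n_*=\lfloor t_2L\rfloor-s,\qquad c_0=B'(t_2-t_1)/2.\qquad∎$$

## 7. Proof of Theorem 2

**Part (a).** Take $0\le\mathcal E\le D$, and let $P=M_1\cdots M_L$. By the definition of the norms,
$$[\sigma]_j^2\le e^{D(\beta_j-\beta_{j-1})_+}[\sigma]_{j-1}^2.$$
The positive increments of $(\beta_j)$ over one cycle total at most $\Delta$. Together with (2), this gives
$$\|\sigma P\|_0\le e^{-(\kappa L-\Delta D)/2}\|\sigma\|_0\le e^{-\epsilon\Delta D/2}\|\sigma\|_0\qquad\text{if }\sigma(\Theta)=0.\tag{10}$$
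Applying (10) to $\nu^{(0)}-\Pi$ bounds $\|\nu^{(kL)}-\Pi P^k\|_{\rm tv}$ by the first term in the theorem.

It remains to bound
$$\Pi P^k-\Pi=\sum_{i=0}^{k-1}(\Pi P-\Pi)P^i.$$
Theorem 1(a) with $K=1$ gives $e_D:=\|\Pi P-\Pi\|_{\rm tv}=o(1)$. By (1), $\Pi P\le e^{2\Delta D}\Pi$, and so $\|\Pi P-\Pi\|_0\le e^{\Delta D}$. Markov kernels do not increase total variation. Using this and (10),
$$\sup_k\|\Pi P^k-\Pi\|_{\rm tv}\le\sum_{i\ge0}\min\big\{e_D,\ e^{\Delta D(1-\epsilon i/2)}\big\}\le\lceil4/\epsilon\rceil e_D+O(e^{-\Delta D})=o(1).$$

**Part (b).** Apply Lemma 4 with $s=\lceil t_0L\rceil$ and a single drop of size $D$ at $L-s$. We have $b_{L-s}=1-\beta_s\to\Delta$. For large $D$,
$$y_L=\kappa L-Db_{L-s}\le-\epsilon\Delta D/2\le-1.$$
Now let $k\to\infty$ in Lemma 4. ∎

## APPENDIX A. PROOF OF THEOREM 3

The target is supported on one full column and a staircase. The column gives each stair an exit, which ensures a spectral gap. During cooling, each exit becomes negligible before the chain can reach it.

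**Parameters.** Put $R=4e^{\kappa/2}$ and $\chi=2\log R=\kappa+\log16$. Fix $\zeta\in(0,1/2)$ with $(1+2\zeta)(1-\epsilon)<(1-\zeta)^3$, and let $B'=(1-\zeta)B$.

Choose $[t_1,t_1+2h]\subset(t_0,1)$, with $h>0$, on which $\dot\beta\ge B'$. Put $s=\lceil t_1L\rceil$ and $n=L-s$. For large $L$,
$$b_k:=\beta_{s+k}-\beta_s\ge\bar b_k:=\frac{B'\min(k,hL)}L\qquad(1\le k\le n).$$
Note that $L/B'\le k/\bar b_k\le L/(B'h)$.

Let $\delta_1=\zeta D$ and $S=\delta_1\bar b_1/2$. Since $L=o(D)$, we have $S\to\infty$. For $2\le i\le n$, put
$$\tau_i=(1-\zeta)\bar b_i,\qquad\delta_i=\frac{(1+2\zeta)\chi}{\tau_i},\qquad H_i=\frac{S/2+\zeta\chi i}{\bar b_i}.$$
For large $D$, the bound on $L$ and the choice of $\zeta$ give
$$H_i\le\frac{\zeta D}4+O(L)\le\delta_1,\qquad\sum_{i=2}^n\delta_i\le\frac{(1+2\zeta)\chi L}{(1-\zeta)B'}\Big(\log L+\frac1h\Big)\le(1-\zeta)D.\tag{11}$$

**The target.** We specify unnormalized weights at inverse temperature $\beta_s+b$. Cells are written as (row, column). For $0\le i\le n+1$, the cell $(i,0)$ has weight $g_i$. For $1\le i\le n$, the cells $(i,i)$ and $(i+1,i)$ have weights $w_i$ and $Rw_i$. There are no other cells. The weights are
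$$g_0=e^{-S/4},\qquad g_1=e^{-bD},\qquad w_1=e^{-S-b(D-\delta_1)},$$
$$w_i=R^2w_{i-1}e^{(b-\tau_i)\delta_i},\qquad g_i=R^2w_{i-1}e^{-(b-\tau_i)H_i}\qquad(2\le i\le n),$$
$$g_{n+1}=R^2e^{S/2}w_n.$$
Each weight has the form $ce^{-bu}$, and $u\in[0,D]$ by (11). Give the corresponding cell energy $u$ and $\mu$-mass $ce^{\beta_su}$.

**The spectral gap.** Fix any $b$. For $2\le i\le n$, we have $w_i\ge R^2w_{i-1}$ if $b\ge\tau_i$, and $g_i\ge R^2w_{i-1}$ if $b\le\tau_i$. So, for $1\le i\le n$:

- row $i$ has weight at least $w_i$;
- column $i$ has weight at least $Rw_i$;
- row $i+1$ has weight at least $R^2w_i$.

Work in the $L^2$ space of the cell weights. Let $P_r$ and $P_c$ be the conditional expectations given the row and the column. The Gibbs kernel is $M=P_rP_cP_r$, which is positive semidefinite. For a function $f$, put $F=P_rf$ and $G=P_cF$. Then $\langle f,Mf\rangle=\|G\|^2=\langle F,G\rangle$.

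Suppose that $G$ vanishes on column $0$. By the three bounds above and the Cauchy–Schwarz inequality,
$$\|G\|^2=\sum_{i=1}^nw_iF(i)G(i)+\sum_{i=1}^nRw_iF(i+1)G(i)\le2R^{-1/2}\|F\|\,\|G\|.$$
Thus $\langle f,Mf\rangle\le(4/R)\|f\|^2$ on a subspace of codimension one. By the min–max principle, the second eigenvalue of $M$ is at most $4/R=e^{-\kappa/2}$. Hence $M$ contracts variances by $e^{-\kappa}$.

**Step $s$ of a cycle.** At $b=0$ we have $w_i=e^{-S-2\zeta\chi(i-1)}$. Also
$$S/4\le\tau_iH_i\le S/2+\zeta\chi i\qquad(2\le i\le n).$$
The upper bound gives $g_i=O(e^{-S/2-\zeta\chi i})$ for $2\le i\le n$, and clearly $g_{n+1}=O(e^{-S/2})$. Consequently,
$$\text{at }b=0,\text{ the cells other than }(0,0)\text{ and }(1,0)\text{ have total weight }O(e^{-S/2}).\tag{12}$$
The lower bound shows that, in rows $2,\dots,n$, column $0$ has conditional probability $1-O(e^{-S/4})$. The same holds in rows $0$, $1$ and $n+1$ by inspection. By (12), row $1$ has conditional probability $1-O(e^{-S/4})$ in column $0$.

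So, from any previous state, the chain is in row $1$ after step $s$ with probability $1-o(1)$.

**The remaining steps.** Say that the chain *exits* at a step if the first update of that step selects column $0$. Until it exits, its row stays at least $1$ and changes by at most one per step. It therefore begins step $s+k$ in a row $i$ with $1\le i\le k$. The probability of an exit at this step is at most $g_i/w_i$, evaluated at $b=b_k$.

For $2\le i\le k$ we have $b_k-\tau_i\ge\zeta\bar b_k$, so
$$g_i/w_i\le e^{-\zeta\bar b_kH_i}\le\exp\big(-\zeta S/2-\zeta^2\chi\min(k,hL)\big).\tag{13}$$
For $i=1$ we have $g_1/w_1=e^{S-b_k\delta_1}\le e^{-S\min(k,hL)}$. This is also at most the right side of (13) when $D$ is large.

Summing over $k\le n$, the probability of an exit before the end of the cycle is $O(e^{-\zeta S/2})$. Every cycle thus ends outside row $0$ with probability $1-o(1)$, uniformly in its starting state.

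Under $\Pi$ we have $b=b_n\ge\bar b_1$, so $g_1\le e^{-S}$. No weight increases with $b$. By (12), the rows other than row $0$ have total weight $O(e^{-S/2})$, while row $0$ has weight $e^{-S/4}$. Hence $\Pi$ gives row $0$ probability $1-o(1)$. ∎

## APPENDIX B. PROOF OF THEOREM 4

**Part (a).** Apply Proposition 1 with the parameters of Section 6.4, taking $K=1$ and replacing $\epsilon$ by $\epsilon/2$. Here $\Gamma=\log D$ and $\bar d\le\kappa\Gamma/(1+\epsilon/2)$, which gives condition 1. The schedule is monotone, which gives condition 2. As in (8), $N=o(T)$. So the schedule is constant during the last $5N$ steps, and condition 3 holds with $d=0$. Since $\|\nu^{(0)}\|_0=1$ and $\kappa T\le D^2$, the bound (6) is $o(1)$.

**Part (b).** Let $B'=1-\epsilon/4$, and let $s'$ minimize $\beta_j-B'j/T$ over $0\le j\le T$. The minimum is at most $0$, so $s'<T$ and $\beta_{s'}\le B'$. By minimality,
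$$\beta_{s'+n}-\beta_{s'}\ge B'n/T\qquad(1\le n\le T-s').$$

Form a periodic sequence of length $L=T+1$ whose value at step $j$ is $\beta_{j-1}$, for $1\le j\le L$. For large $D$, Proposition 2 applies to it with
$$K=1,\qquad s=s'+1,\qquad n_*=L-s,\qquad c_0=\epsilon/4,\qquad\epsilon'=\epsilon/2.$$
Start the resulting model from $\mu/\mu(\Theta)$. Its first kernel preserves this law, and its next $T$ steps form an annealing run with the given schedule. The final error is at least $1-e^{-c}-o(1)$, with $c$ as in Proposition 2. ∎
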